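# A Sharp Order Barrier for the Positivity Assumption of the SVD-Based Runge–Kutta Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leveque, Bergamaschi, Martínez, and Pearson precondition the stages of a Runge–Kutta discretization by means of a singular value decomposition (SVD) $A=U\Sigma V^\top$ of the Runge–Kutta matrix. For the heat equation, they locate the preconditioned spectrum in the right half of the unit disk, assuming that the eigenvalues of $U^\top V$ have positive real part. In this article, we determine how far that result can reach. Among algebraically stable methods with invertible $A$, positive weights, and nodes in $[0,1]$, we prove that the least number of stages for which order $p$ is compatible with the assumption is $\Theta(p^{3/2})$. If the SVD may be taken in an inner product of condition number at most $\kappa$, the answer is $\Theta(p+p^{3/2}/\kappa)$. Below this barrier, the spectral inclusion itself fails for small time-steps. Finally, for the Gauss, Radau IIA, and Lobatto IIIC methods, we show that the eigenvalues of $U^\top V$ asymptotically fill an arc reaching beyond $\pm102^\circ$. This gives a worst-case lower bound for GMRES in the limit of many stages and small time-steps.

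## 1. Introduction

Fully implicit Runge–Kutta methods combine high order with excellent stability, which makes them attractive for parabolic partial differential equations. Their cost lies in the coupling of the stages. For the heat equation, each step of an $s$-stage method with matrix $A$ requires a solve with

$$\widehat\Theta=I_s\otimes M+\tau A\otimes K,$$

where $\tau$ is the time-step and the mass and stiffness matrices $M$ and $K$ are symmetric positive definite (s.p.d.).

Many ways of decoupling the stages have been proposed. They include block-diagonal preconditioners [13], preconditioners built from a triangular factor [1, 6], and low-rank corrections [7]. For discontinuous Galerkin time-stepping, Smears [18] obtained bounds independent of the order by passing to a symmetric reformulation.

In their parallel-in-time solver, Leveque, Bergamaschi, Martínez, and Pearson [11] use an SVD $A=U\Sigma V^\top$. Their preconditioner needs only orthogonal transformations and $s$ independent real solves. They prove that the preconditioned spectrum lies in the right half of the unit disk if the eigenvalues of $U^\top V$ have positive real part [11, Theorem 3.1]. This *positivity assumption* holds for all the methods in their solver tests except the 5-stage Radau IIA method, which violates it slightly. It is thus natural to ask whether the assumption can be dropped, or met by a better choice of method.

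We answer both questions for algebraically stable methods with invertible $A$, positive weights, and nodes in $[0,1]$.

- Order $p$ and the positivity assumption together require at least a constant times $p^{3/2}$ stages. With fewer stages, the preconditioned matrix has eigenvalues in the open left half-plane for small $\tau$ (Theorem 3.2).
- There are L-stable methods in this class, with distinct nodes and $O(p^{3/2})$ stages, that satisfy the assumption. If one allows a weighted SVD whose weight has condition number at most $\kappa$, the least number of stages is $\Theta(p+p^{3/2}/\kappa)$ (Theorem 3.5).
- For the Gauss, Radau IIA, and Lobatto IIIC methods with $s$ sufficiently large, $U^\top V$ has an eigenvalue with real part below $-0.22$ (Theorem 4.1). For each fixed $k$, large $s$, and small $\tau$, there is an initial residual that $k$ GMRES iterations do not reduce by a factor $0.78^k$ (Corollary 4.2).

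To our knowledge, the only earlier evidence against the assumption is the numerical observation in [11]. The closest classical analogue of our barrier is Bernstein's theorem that equal-weight quadrature of degree $p$ needs on the order of $p^2$ nodes [2]. From it we borrow the use of the small weights near an endpoint. Here, however, the weights are free, and the constraint depends nonlinearly on all the entries of $A$, on which we assume no bound.

The remainder of the article is organized in four sections. Section 2 collects facts on Runge–Kutta methods. Section 3 contains the barrier and the matching construction. Section 4 treats the three classical families, and Section 5 concludes.

## 2. Runge–Kutta methods

We write $A$, $b$, and $c=A\mathbf e$ for the coefficients, weights, and nodes of a method, where $\mathbf e$ is the vector of ones, and we set $B=\operatorname{diag}(b)$. Functions act on $c$ entrywise. The space of real polynomials of degree at most $q$ is $\mathbb P_q$, and $L_k$ is the Legendre polynomial on $[0,1]$ with $L_k(1)=1$. Further, $\|\cdot\|$ is the Euclidean norm and $\operatorname{Sym}X=(X+X^\top)/2$. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

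We call a method *admissible* if $A$ is invertible, $b_i>0$ and $c_i\in[0,1]$ for all $i$, and the method is algebraically stable, that is,

$$\mathcal S:=BA+A^\top B-bb^\top\succeq0 .$$

The Gauss, Radau IIA, and Lobatto IIIC methods are admissible, with orders $2s$, $2s-1$, and $2s-2$ [8, Sections IV.5 and IV.12]. Every method of order $p$ has $s\ge p/2$, and its quadrature rule is exact on $\mathbb P_{p-1}$.

### 2.1. Simplifying conditions

The following lemma is classical (see [8, Section IV.13]). We include the short proof.

**Lemma 2.1.** *Let an admissible method have order $p$, and let $q=\lfloor(p-1)/2\rfloor$. Then, for all $f\in\mathbb P_q$,*

$$Af'(c)=f(c)-f(0)\mathbf e,\qquad A^\top Bf'(c)=B\big(f(1)\mathbf e-f(c)\big).\tag{2.1}$$

*Proof.* For $1\le k\le q$, the order conditions give

$$\sum_ib_i(Ac^{k-1})_i^2=\frac1{k^2(2k+1)},\quad \sum_ib_ic_i^k(Ac^{k-1})_i=\frac1{k(2k+1)},\quad \sum_ib_ic_i^{2k}=\frac1{2k+1}.$$

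Hence $\sum_ib_i(Ac^{k-1}-c^k/k)_i^2=0$, which is the first identity. For the second, we may suppose $f(0)=0$. Then $x=f'(c)$ satisfies $x^\top\mathcal Sx=2\int_0^1ff'-f(1)^2=0$. Since $\mathcal S\succeq0$, we have $\mathcal Sx=0$, as claimed. ∎

Conversely, by Butcher's theorem [8, Theorem IV.5.1], a method that satisfies (2.1) on $\mathbb P_q$ and whose quadrature is exact on $\mathbb P_{2q-1}$ has order at least $2q$.

### 2.2. Quadrature rules

We use three standard facts; see [14], [20, Chapters 6, 8, and 15], and [5, Chapter 5]. In the last two, the nodes are in increasing order.

**(Q1)** The weights of a positive rule with nodes in $[0,1]$ that is exact on $\mathbb P_{2q}$, $q\geq1$, are bounded by the Christoffel function. Thus $b_i\le Cq^{-1}\big(\sqrt{c_i(1-c_i)}+q^{-1}\big)$.

**(Q2)** For the $s$-point Gauss, Radau, and Lobatto rules, $|c_i-\sin^2(i\pi/2s)|\le C/s$ and $sb_i\le C$. Further, $sb_i-\pi\sqrt{c_i(1-c_i)}\to0$ as $s\to\infty$, uniformly for nodes in compact subsets of $(0,1)$.

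**(Q3)** For the Lobatto rule with $n=q+1$ points, let $j_i=\min(i,n+1-i)$. Then $b_i\asymp j_i/q^2$ for all $i$, and $c_i(1-c_i)\asymp j_i^2/q^2$ at the interior nodes. For $u\in\mathbb P_q$, one has $\|u\|_{L^2}^2\le\sum_ib_iu(c_i)^2\le3\|u\|_{L^2}^2$ and $\|u'\|_{L^2}\le Cq^2\|u\|_{L^2}$.

### 2.3. A discrete derivative

Consider a positive rule with at least $q+1$ distinct nodes that is exact on $\mathbb P_{2q-1}$. On $\mathbb P_q$, let $\langle u,v\rangle_b=\sum_ib_iu(c_i)v(c_i)$, with norm $\|\cdot\|_b$. Define $D:\mathbb P_q\to\mathbb P_q$ by

$$\langle Du,v\rangle_b=\int_0^1u'v\,dt+u(0)v(0),\qquad v\in\mathbb P_q.\tag{2.2}$$

With $D^*$ the adjoint for this inner product, integration by parts gives

$$\begin{gathered}2\langle Du,u\rangle_b=u(0)^2+u(1)^2,\qquad\langle Du,1\rangle_b=u(1),\\ Du=u'\ \text{ if }u(0)=0,\qquad D^*v=-v'\ \text{ if }v(1)=0.\end{gathered}\tag{2.3}$$

The operator $D$ has no eigenvalue on the imaginary axis. Indeed, if $Du=\lambda u$ with $\operatorname{Re}\lambda=0$, then $u(0)=0$ by the first identity. Hence $u'=\lambda u$, and $u=0$.

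For the $(q+1)$-point Lobatto rule, we identify polynomials with their nodal values. Then $D^{-1}$ satisfies the first identity in (2.1), and its first column is $b_1\mathbf e$. These properties define the Lobatto IIIC matrix $A_{\rm L}$, so $A_{\rm L}=D^{-1}$. This is the known summation-by-parts form of the method; see [15].

## 3. Preconditioner

For a real invertible matrix $X$, let $\operatorname{pol}(X)$ be the orthogonal factor of its polar decomposition. Given an s.p.d. *weight* $E\in\mathbb R^{s\times s}$, we write

$$A_E:=E^{1/2}AE^{-1/2}=U\Sigma V^\top=WH,\qquad W=UV^\top,\quad H=V\Sigma V^\top,$$

and consider the preconditioner

$$\mathcal P_E=(E^{-1/2}U\otimes I)\,(I_s\otimes M+\tau\Sigma\otimes K)\,(V^\top E^{1/2}\otimes I).$$

The choice $E=I$ gives the preconditioner of [11]. In general, the two stage transformations have condition number $\operatorname{cond}(E)^{1/2}$.

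The matrices $U^\top V$ and $W$ have the same spectrum, so the positivity assumption reads

$$\operatorname{Sym}W\succ0.\tag{3.1}$$

Under (3.1), the argument of [11, Theorem 3.1], applied to $A_E$, places the spectrum of $\mathcal P_E^{-1}\widehat\Theta$ in the right half of the unit disk.

Conversely, let $Kw=\lambda Mw$ with $w\neq0$. On the invariant subspace $\mathbb R^s\otimes w$, the matrix $\mathcal P_E^{-1}\widehat\Theta$ acts as

$$E^{-1/2}(W+\tau\lambda A_E)^{-1}(I+\tau\lambda A_E)E^{1/2}\ \longrightarrow\ E^{-1/2}W^\top E^{1/2}\qquad(\tau\lambda\to0).\tag{3.2}$$

Thus, if $W$ has an eigenvalue with negative real part, the spectral inclusion is false for small $\tau\lambda$. We may take the smallest eigenvalue $\lambda$, so this does not require $\tau$ to be small relative to the mesh size.

We will need a simple sufficient condition for (3.1).

**Lemma 3.1.** *Let $Y$ be real and invertible with $\operatorname{Sym}Y\succeq0$. Then $\operatorname{Sym}\operatorname{pol}(Y)\succeq0$. The inequality is strict if $Y$ has no eigenvalue on the imaginary axis.*

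*Proof.* Write $Y=WH$, and let $Wx=\zeta x$ with $x\ne0$. Then $x^*Yx=\zeta\,x^*Hx$, so $\operatorname{Re}\zeta\ge0$. If $\operatorname{Re}\zeta=0$, then $(Y+Y^\top)x=0$, that is, $WHx=-\bar\zeta Hx=\zeta Hx$. The eigenspace of $W$ for $\zeta$ is then invariant under $H$, so it contains an eigenvector of $H$. This is an eigenvector of $Y$ with an imaginary eigenvalue. ∎

### 3.1. An order barrier

The idea of the lower bound is to move a polynomial pulse of width $1/m$ across the time-step. Under (3.1), its energy in the inner product given by $H$ cannot grow, except through an inflow term at the left endpoint. On average, this energy is $O(s)$ wherever the nodes lie. When the pulse reaches the right endpoint, the small weights there force it to be at least of order $p\sqrt m$.

**Theorem 3.2.** *There is an absolute constant $\gamma>0$ with the following property. Let an admissible method have $s$ stages and order $p$, and let $E$ be a weight with condition number $\kappa$. If $\kappa s\le\gamma p^{3/2}$, then $W=\operatorname{pol}(A_E)$ has an eigenvalue $\zeta$ with*

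$$\operatorname{Re}\zeta\le-\Big(\frac{\gamma p}{\kappa s}\Big)^2 .$$

*Proof.* Scale $E$ so that $\kappa^{-1}I\preceq E\preceq I$. Let $\delta$ be the least nonnegative number with $\operatorname{Sym}W\succeq-\delta I$. We will show that

$$p\sqrt m\le C_0\,\kappa s\,(1+\delta m)\qquad\text{for all odd }m\text{ with }3\le m\le p/4,\tag{3.3}$$

where $C_0\ge2$ is absolute. For such $m$, the number $q=\lfloor(p-1)/2\rfloor$ satisfies $q\ge p/3$ and $q\ge2m-2$.

*Step 1: the pulse.* With $T_m$ the Chebyshev polynomial, let

$$\phi(x)=\Big(\frac{2T_m(x/2)}{mx}\Big)^2=\Big(\frac{2\sin(m\arcsin(x/2))}{mx}\Big)^2 .$$

This is an even polynomial of degree $2m-2$, with $\phi(0)=1$. For complex $z$ within distance $1/m$ of $[-1,1]$, the number $m\arcsin(z/2)$ has bounded imaginary part and modulus at most $Cm|z|$. Hence $|\phi(z)|\le C(1+m|z|)^{-2}$. By Cauchy's estimates,

$$|\phi^{(j)}(x)|\le Cm^j(1+m|x|)^{-2},\qquad x\in[-1,1],\quad j=0,1,2 .$$

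With integrals over $[-1,1]$, it follows that

$$\int(\phi^2+x^2\phi'^2)\le\frac Cm,\qquad\int(1+m|x|)\phi'^2\le Cm,\qquad\int(1+m|x|)\phi''^2\le Cm^3 .\tag{3.4}$$

Since $\phi(-3/m)\le4/9$, the Cauchy–Schwarz inequality also gives

$$\int_{-1}^0\phi'^2\ge\Big(\frac59\Big)^2\frac m3 .\tag{3.5}$$

*Step 2: an upper bound for the energy.* For $t\in[0,1]$, set

$$x_t=E^{1/2}\phi'(c-t),\qquad\mathcal E(t)=x_t^\top Hx_t .$$

By the first identity in (2.1), with a dot denoting differentiation in $t$,

$$A_Ex_t=E^{1/2}\big(\phi(c-t)-\phi(-t)\mathbf e\big),\qquad A_E\dot x_t=-x_t+\phi'(-t)E^{1/2}\mathbf e .$$

Since $c_i-t\in[-1,1]$, integrating one entry at a time and using (3.4) gives

$$\int_0^1\|x_t\|^2dt\le Csm,\qquad\int_0^1\|A_Ex_t\|^2dt\le\frac{Cs}m .$$

As $H=W^\top A_E$, we have $\mathcal E(t)\le\|x_t\|\,\|A_Ex_t\|$, and so $\int_0^1\mathcal E\,dt\le Cs$. Moreover,

$$\dot{\mathcal E}(t)=2x_t^\top W^\top A_E\dot x_t\le2\delta\|x_t\|^2+2\sqrt s\,|\phi'(-t)|\,\|x_t\| .$$

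We now use $\int_0^1t^2\phi'(-t)^2dt\le C/m$ and the Cauchy–Schwarz inequality to obtain

$$\mathcal E(1)=\int_0^1\big(\mathcal E+t\dot{\mathcal E}\big)\,dt\le Cs(1+\delta m).\tag{3.6}$$

*Step 3: a lower bound for the energy.* Let $y=E^{-1/2}B\phi'(c-1)$. Since $\phi'(0)=0$, the second identity in (2.1), applied to $f=\phi'(\cdot-1)$, gives

$$WH^{-1}y=A_E^{-\top}y=-E^{-1/2}B\phi''(c-1).$$

By (Q1), together with $2\sqrt{m(1-c_i)}\le1+m(1-c_i)$ and $1/q\le m^{-1/2}$, we have

$$b_i\le\frac C{p\sqrt m}\big(1+m(1-c_i)\big).$$

We apply this bound to one factor of $b_i^2$. The remaining sums are quadratures of polynomials of degree less than $p$, so they equal the corresponding integrals. By (3.4),

$$\|y\|^2\le\frac{C\kappa m}{p\sqrt m},\qquad\|H^{-1}y\|^2\le\frac{C\kappa m^3}{p\sqrt m},\qquad\text{whence}\quad y^\top H^{-1}y\le\frac{C\kappa m^{3/2}}p .$$

Exactness of the quadrature also gives $x_1^\top y=\int_{-1}^0\phi'^2$. From (3.5) and (3.6),

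$$\frac{m^2}C\le(x_1^\top y)^2\le\mathcal E(1)\;y^\top H^{-1}y\le Cs(1+\delta m)\,\frac{\kappa m^{3/2}}p .$$

This proves (3.3).

*Step 4: the choice of $m$.* Let $\gamma=1/(5C_0)$ and $\varrho=2C_0\kappa s/p$. Since $s\ge p/2$, we have $\varrho\ge2$. Let $m$ be the least odd integer with $m\ge\varrho^2$, so that $3\le m\le\frac32\varrho^2$. The hypothesis $\kappa s\le\gamma p^{3/2}$ gives $4m\le6\varrho^2\le p$, so (3.3) applies. Its left-hand side is at least $2C_0\kappa s$. Therefore

$$\delta\ge\frac1m\ge\frac{p^2}{6C_0^2\kappa^2s^2}\ge\Big(\frac{\gamma p}{\kappa s}\Big)^2 .$$

Since $W$ is normal and $\delta>0$, the number $-\delta$ is the real part of an eigenvalue of $W$. ∎

**Remark 1.** By Lemma 3.1, the bound $\operatorname{cond}(E)>\gamma p^{3/2}/s$ also holds for every weight with $\operatorname{Sym}(EA)\succeq0$. For example, the diagonal stage weights assumed in [9] for Radau IIA methods must have condition number at least of order $\sqrt s$.

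### 3.2. An optimal weight for the Lobatto IIIC methods

For the Lobatto IIIC methods, the natural weight $E=B$ has condition number of order $s$. The next result shows that the order $\sqrt s$ allowed by Theorem 3.2 is attained.

**Proposition 3.3.** *Let $A_{\rm L}$ be the Lobatto IIIC matrix with $n=q+1$ stages, $q\ge2$. There is an s.p.d. matrix $G$ with $\operatorname{cond}(G)\le C\sqrt q$ such that*

$$\operatorname{Sym}(GA_{\rm L})\succeq0\qquad\text{and}\qquad\operatorname{Sym}\operatorname{pol}(G^{1/2}A_{\rm L}G^{-1/2})\succ0 .$$

*Proof.* Let $D=A_{\rm L}^{-1}=W_0|D|$ be the polar decomposition for the inner product $\langle\cdot,\cdot\rangle_b$. Let $G$ be the matrix of the form

$$g(u,v)=q\langle u,v\rangle_b+\langle|D|u,v\rangle_b .$$

By (2.3) and Lemma 3.1,

$$g(Du,u)=q\langle Du,u\rangle_b+\langle W_0|D|u,|D|u\rangle_b\ge0 .$$

Thus $\operatorname{Sym}(GA_{\rm L})\succeq0$. As $A_{\rm L}$ has no imaginary eigenvalue, Lemma 3.1 gives the statement on the polar factor. It remains to prove

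$$C^{-1}q^{-1/2}\|u\|^2\le g(u,u)\le C\|u\|^2,\tag{3.7}$$

where $\|u\|$ is the Euclidean norm of the nodal values $u_i$.

*The upper bound.* Suppose first that $u(0)=u(1)=0$, so that $Du=u'$. Expand $u$ in the polynomials $t(1-t)L_k'$, $1\le k<q$. These are orthogonal for the weight $1/(t(1-t))$, and their derivatives are $-k(k+1)L_k$. Consequently,

$$\|Du\|_b^2=\int_0^1u'^2\le q^2\int_0^1\frac{u^2}{t(1-t)}=q^2\sum_{i=2}^{n-1}\frac{b_iu_i^2}{c_i(1-c_i)}\le C\sum_i\frac{u_i^2}{b_i},$$

by exactness of the quadrature and (Q3).

If $u$ is the Lagrange polynomial of an endpoint, then (2.2) and (Q3) give $\|Du\|_b\le Cq^2\|u\|_b\le Cb_1^{-1/2}$. By the triangle inequality, $\|Du\|_b\le C\|B^{-1}u\|_b$ for all $u$. The square root is operator monotone, so

$$\langle|D|u,u\rangle_b\le C\langle B^{-1}u,u\rangle_b=C\|u\|^2 .$$

Since $qb_i\le C$, the upper bound in (3.7) follows.

*The lower bound.* For any real $j>0$, at most $2j$ indices have $j_i\le j$, and the others have $b_i\ge j/(Cq^2)$. Thus $\|u\|^2\le2j\|u\|_\infty^2+Cq^2\|u\|_b^2/j$, where $\|\cdot\|_\infty$ is the maximum norm on $[0,1]$. Optimizing in $j$ gives

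$$\|u\|^2\le Cq\,\|u\|_b\,\|u\|_\infty .\tag{3.8}$$

Suppose now that $\|Du\|_b\le\xi\|u\|_b$. We use the reconstruction of [12], namely

$$\tilde u=u-u(0)\psi,\qquad\psi=\tfrac12(-1)^q(L_q-L_{q+1}).$$

The polynomial $\psi$ is orthogonal to $\mathbb P_{q-1}$, and satisfies $\psi(0)=1$, $\psi(1)=0$, $\|\psi\|_\infty\le1$, and $\|\psi\|_{L^2}^2\le1/q$. Hence $\tilde u(0)=0$, and $\int_0^1\tilde u'v=\langle Du,v\rangle_b$ for all $v\in\mathbb P_q$.

Taking $v=\tilde u'$ gives $\|\tilde u'\|_{L^2}\le\sqrt3\,\xi\|u\|_b$. By (2.3), $u(0)^2\le2\xi\|u\|_b^2$, so $\|\tilde u\|_{L^2}\le(1+\sqrt{2\xi/q})\|u\|_b$. Since $\|\tilde u\|_\infty^2\le2\|\tilde u\|_{L^2}\|\tilde u'\|_{L^2}$, we obtain

$$\|u\|_\infty^2\le C\xi\big(1+\sqrt{\xi/q}\big)\|u\|_b^2 .\tag{3.9}$$

Finally, write an arbitrary $u$ as $\sum_{k\in\mathbb Z}u^{(k)}$, where $u^{(k)}$ lies in the spectral subspace of $|D|$ for the interval $(2^{k-1}q,2^kq]$. These components are $g$-orthogonal, and $g(u^{(k)},u^{(k)})\ge q(1+2^{k-1})\|u^{(k)}\|_b^2$. By (3.8) and (3.9) with $\xi=2^kq$,

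$$\|u^{(k)}\|^2\le Cq^{3/2}\big(2^{k/2}+2^{3k/4}\big)\|u^{(k)}\|_b^2\le C\sqrt q\;2^{-|k|/4}\,g(u^{(k)},u^{(k)}).$$

The triangle and Cauchy–Schwarz inequalities now give $\|u\|^2\le C\sqrt q\,g(u,u)$. ∎

### 3.3. Methods attaining the barrier

We now trade the conditioning of $G$ for additional stages. The plan is to realize $G$ as the Euclidean inner product on a subspace of a larger stage space. The next lemma deals with the complementary directions.

**Lemma 3.4.** *Let*

$$X=\begin{bmatrix}I_n&0&0\\X_{21}&Y&0\\X_{31}&X_{32}&I_n\end{bmatrix}$$

*be real, with $Y$ invertible and $\operatorname{Sym}\operatorname{pol}(Y)\succ0$. For any $X_{21}$ and $X_{32}$, there is a choice of $X_{31}$ for which $\operatorname{Sym}\operatorname{pol}(X)\succ0$.*

*Proof.* After orthogonal changes of basis in the first and third blocks, we may suppose that $S=X_{32}Y^{-1}X_{21}$ is diagonal. Take $X_{31}=\varepsilon^{-1}I$, with $\varepsilon>0$ small.

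As in Newton's iteration for the polar decomposition [10], the matrix $Z=X+X^{-\top}$ has the same polar factor as $X$. Listing the first and third blocks before the second, we have

$$Z=\begin{bmatrix}Z_1&O(1)\\O(1)&Y+Y^{-\top}\end{bmatrix},\qquad Z_1=\begin{bmatrix}2I&S-\varepsilon^{-1}I\\\varepsilon^{-1}I&2I\end{bmatrix}.$$

The matrix $Z_1$ is a direct sum of $2\times2$ matrices. Their polar factors are rotations with cosines $4\big(16+(2/\varepsilon-S_{ii})^2\big)^{-1/2}$. Hence $\operatorname{Sym}\operatorname{pol}(Z_1)=2\varepsilon I+O(\varepsilon^2)$.

Next, $\varepsilon Z$ is an $O(\varepsilon)$ perturbation of the direct sum of an orthogonal matrix and a zero block. Its leading left and right singular subspaces, of dimension $2n$, are therefore graphs of matrices $R_1,R_2=O(\varepsilon)$. Consider the orthogonal matrices

$$Q_j=\begin{bmatrix}I&-R_j^\top\\R_j&I\end{bmatrix}\begin{bmatrix}I+R_j^\top R_j&0\\0&I+R_jR_j^\top\end{bmatrix}^{-1/2},\qquad j=1,2.$$

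Their diagonal blocks are $I+O(\varepsilon^2)$, and their off-diagonal blocks are $O(\varepsilon)$. The matrix $Q_1^\top ZQ_2$ is block-diagonal, with blocks $Z_1+O(\varepsilon)$ and $Y+Y^{-\top}+O(\varepsilon)$.

The polar factor is smooth on invertible matrices and invariant under positive scaling. The polar factors of these two blocks are thus $\operatorname{pol}(Z_1)+O(\varepsilon^2)$ and $\operatorname{pol}(Y)+O(\varepsilon)$. Transforming back, we find

$$\operatorname{Sym}\operatorname{pol}(Z)=\begin{bmatrix}2\varepsilon I+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&\operatorname{Sym}\operatorname{pol}(Y)+O(\varepsilon)\end{bmatrix}.$$

For small $\varepsilon$, the $(2,2)$-block is positive definite, and so is its Schur complement $2\varepsilon I+O(\varepsilon^2)$. ∎

**Theorem 3.5.** *For an integer $p\ge1$ and a real number $\kappa\ge1$, let $s(p,\kappa)$ be the least number of stages of an admissible method of order at least $p$ that satisfies (3.1) for some weight $E$ with $\operatorname{cond}(E)\le\kappa$. Then*

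$$s(p,\kappa)\asymp p+\frac{p^{3/2}}\kappa .$$

*The upper bound is achieved by L-stable methods with distinct nodes and diagonal $E$. In particular, for the unweighted preconditioner, $s(p,1)\asymp p^{3/2}$.*

*Proof.* The lower bound follows from Theorem 3.2 and $s\ge p/2$.

For the upper bound, let $q=\max(2,\lceil p/2\rceil)$ and $n=q+1$. Scale the matrix $G$ of Proposition 3.3 so that $3I\preceq G\preceq C_1\sqrt q\,I$, and put

$$k=\max\big(2,\lceil C_1\sqrt q/\kappa\rceil\big),\qquad s=(k+3)n\le C\big(p+p^{3/2}/\kappa\big).$$

We take $k+3$ copies of the Lobatto nodes, divided into three *groups* of $2$, $k$, and $1$ copies. Let

$$E=\operatorname{diag}(I_{2n},\kappa I_{kn},I_n),\qquad J=[I_n,\dots,I_n]^\top,\qquad P=\tfrac12[I_n,I_n,0,\dots,0].$$

Thus $PJ=I$ and $PE^{\pm1/2}=P$.

*Step 1: an orthogonal splitting.* The matrix $\Gamma=(G-2I)/(k\kappa)$ satisfies $0\prec\Gamma\prec I$. Let $a\in\mathbb R^k$ have all entries equal to $\sqrt\kappa$, and let $a'$ be orthogonal to $a$ and of the same length. Define

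$$\widehat J=E^{1/2}J=\begin{bmatrix}I\\I\\a\otimes I\\I\end{bmatrix},\qquad Q=\begin{bmatrix}I\\I\\a\otimes\Gamma+a'\otimes(\Gamma-\Gamma^2)^{1/2}\\0\end{bmatrix},$$

and set $R=\widehat J-Q$ and $F=P^\top-QG^{-1}$. Direct multiplication gives

$$Q^\top Q=Q^\top\widehat J=G,\qquad PQ=I,\qquad Q^\top R=Q^\top F=0,\qquad F^\top F=\tfrac12I-G^{-1}\succ0 .$$

Consider the following subspaces of $\mathbb R^s$:

- $\mathcal L_1$, the range of $F$, which is supported in groups 1 and 2;
- $\mathcal L_2=\{(u,-u,0,\dots,0):u\in\mathbb R^n\}$, which is supported in group 1;
- $\mathcal R_1$, the space of all vectors supported in group 3;
- $\mathcal R_2$, the range of $R$ after its rows outside group 2 are set to zero.

Each has dimension $n$; for $\mathcal R_2$ this holds because $I-\Gamma$ is invertible. The last three have disjoint supports and are orthogonal to the ranges of $Q$ and $P^\top$. Hence all four are mutually orthogonal, and the orthogonal complement $\mathcal M$ of their sum contains the range of $Q$.

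*Step 2: a matrix satisfying (3.1).* Let

$$X_0=I+\widehat J(A_{\rm L}-I)P=I+(Q+R)(A_{\rm L}-I)(G^{-1}Q^\top+F^\top).$$

The range of $R$ lies in $\mathcal R_1\oplus\mathcal R_2$. With respect to $\mathcal L_2\oplus\mathcal L_1\oplus\mathcal M\oplus\mathcal R_1\oplus\mathcal R_2$, the matrix $X_0$ is therefore block-lower triangular, with diagonal blocks $I,I,Y,I,I$.

As $QG^{-1/2}$ has orthonormal columns, $Y$ is orthogonally similar to the direct sum of $G^{1/2}A_{\rm L}G^{-1/2}$ and an identity. By Proposition 3.3, $\operatorname{Sym}\operatorname{pol}(Y)\succ0$.

We apply Lemma 3.4 first to the three middle blocks, and then to the whole matrix. This gives maps $N_1:\mathcal L_1\to\mathcal R_1$ and $N_2:\mathcal L_2\to\mathcal R_2$, extended by zero on the orthogonal complements, such that $\operatorname{Sym}\operatorname{pol}(X_0+N_1+N_2)\succ0$.

Set $N=E^{-1/2}(N_1+N_2)E^{1/2}$. Then the invertible matrix

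$$A_0=JA_{\rm L}P+(I-JP)+N$$

satisfies (3.1) with weight $E$. By construction, $NJ=0$ and $PN=0$, and $N$ is strictly block-lower triangular with respect to the three groups.

*Step 3: nodes and weights.* Let $\hat c_i$ be the Lobatto nodes, and fix $t_*\in(0,1)$ different from all of them. The polynomial

$$\omega_\eta(t)=t(t-1)L_q'(t)+\eta\,(t-t_*)L_q(t)$$

is orthogonal to $\mathbb P_{q-2}$. Since $\omega_0'=q(q+1)L_q$, its zeros for small $\eta>0$ are

$$\hat c_i-\eta\,\frac{\hat c_i-t_*}{q(q+1)}+O(\eta^2)\in(0,1).$$

The interpolatory rule at these zeros is exact on $\mathbb P_{2q-1}$. Its weights tend to the Lobatto weights, so they are positive.

We assign to the $j$th copy the rule belonging to $\omega_{j\eta}$. We multiply the weights in groups 1, 2, and 3 by $1$, $\eta$, and $\eta^2$, respectively, and divide all of them by $2+k\eta+\eta^2$. For small $\eta$, this gives a positive rule $(c,b)$ with $s$ distinct nodes in $(0,1)$ that is exact on $\mathbb P_{2q-1}$. Since $N$ is strictly block-lower triangular,

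$$\|B^{1/2}NB^{-1/2}\|=O(\sqrt\eta).\tag{3.10}$$

*Step 4: the method.* Let $J_\eta:\mathbb P_q\to\mathbb R^s$ be evaluation at $c$, and let $D_\eta$ be the operator (2.2) for the new rule. Put

$$P_\eta=(J_\eta^\top BJ_\eta)^{-1}J_\eta^\top B,\qquad\Pi_\eta=I-J_\eta P_\eta ,$$

so that $\Pi_\eta$ is the $B$-orthogonal projection onto the complement of the polynomials. We define

$$A=J_\eta D_\eta^{-1}P_\eta+\Pi_\eta(I+N)\Pi_\eta .$$

The first term is a low-rank tableau on an oversampled rule, a device used in [3].

As $\eta\to0$, we have $J_\eta\to J$, $P_\eta\to P$, and $D_\eta^{-1}\to A_{\rm L}$. Hence $A\to A_0$, and for small $\eta$ the matrix $A$ is invertible and satisfies (3.1).

On polynomials, $A$ acts as $D_\eta^{-1}$ and $B^{-1}A^\top B$ acts as $(D_\eta^*)^{-1}$. By (2.3), both identities in (2.1) hold on $\mathbb P_q$. In particular $A\mathbf e=c$, and the order is at least $2q\ge p$.

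Finally, write any $x\in\mathbb R^s$ as $x=J_\eta D_\eta u+z$, with $z=\Pi_\eta x$. By (2.3), $b^\top x=u(1)$, and

$$x^\top\mathcal Sx=u(0)^2+2z^\top B(I+N)z .$$

By (3.10), this is nonnegative for small $\eta$. The method is thus algebraically stable, and hence A-stable. Its stability function at infinity equals $1-b^\top A^{-1}\mathbf e=1-\langle D_\eta1,1\rangle_b=0$, so it is L-stable. ∎

**Remark 2.** These methods show that the exponent $3/2$ cannot be raised. They are perturbations of redundant forms of the Lobatto IIIC methods, and we have no bound on their coefficients. We do not propose them for computation.

## 4. Gauss, Radau IIA, and Lobatto IIIC methods

In this section $E=I$. For the three families employed in [11], Theorem 3.2 shows that (3.1) fails by a fixed margin for all large $s$. We now obtain an explicit margin. Define

$$\theta(y)=2\sum_{j\ge0}\Big(\arctan\frac y{j+1/8}-\arctan\frac y{j+5/8}\Big),\qquad\theta_*=\sup_{y>0}\theta(y).$$

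Comparison with a telescoping sum gives $\theta_*\le\pi$. At $y=1/2$, the $j$th term is $\arctan\big(16/(64j^2+48j+21)\big)$. The first four terms exceed $0.651$, $0.1197$, $0.0428$, and $0.0215$. For $j\ge4$, the inequality $\arctan z\ge z/(1+z^2)$ bounds the term below by $1/(4j(j+1))$, and these bounds sum to $1/16$. Therefore

$$\theta_*>1.795,\qquad\cos\theta_*<-0.22,\qquad\sin(\theta_*/2)>0.78 .$$

In unweighted $L^2$, the polar factor of the time derivative is the modified Hilbert transformation of Steinbach and Zank [19], which is positive. The Euclidean inner product on the stages instead gives, in the limit, the arcsine weight. Its singularity at the end of the step produces the angle $\theta_*$.

**Theorem 4.1.** *Let $W_s=\operatorname{pol}(A)$ for the $s$-stage Gauss, Radau IIA, or Lobatto IIIC method. For every $\alpha\in[-\theta_*,\theta_*]$, the distance from $e^{i\alpha}$ to the spectrum of $W_s$ tends to zero as $s\to\infty$.*

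*Proof. Step 1: the limit operator.* For $\nu>-1$, the Hankel transform $\mathcal F_\nu$, with kernel $\sqrt{xx'}J_\nu(xx')$, is a unitary involution of $L^2(0,\infty)$. It satisfies

$$\mathcal F_\nu\big[x^{\nu+1/2}e^{-ax^2/2}\big]=a^{-\nu-1}x^{\nu+1/2}e^{-x^2/(2a)},\qquad a>0.\tag{4.1}$$

In terms of the Mellin transform $\hat f(y)=\int_0^\infty f(x)x^{-1/2+2iy}dx$, it acts as

$$\widehat{\mathcal F_\nu f}(y)=2^{2iy}\,\frac{\Gamma(\frac{\nu+1}2+iy)}{\Gamma(\frac{\nu+1}2-iy)}\,\hat f(-y);$$

see, for instance, [4]. Let $X$ denote multiplication by $x$, and set $T=\mathcal F_{1/4}X\mathcal F_{-3/4}$. Both $T$ and $T^*$ are injective. The polar factor of $T$ is $\mathcal W=\mathcal F_{1/4}\mathcal F_{-3/4}$, which is the Mellin multiplier

$$\frac{\Gamma(5/8+iy)\,\Gamma(1/8-iy)}{\Gamma(5/8-iy)\,\Gamma(1/8+iy)}=e^{i\theta(y)} .$$

The spectrum of $\mathcal W$ is thus the arc $\{e^{i\alpha}:|\alpha|\le\theta_*\}$.

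By uniqueness of the Laplace transform, the functions in (4.1) span a dense subspace of $L^2((1+x^2)dx)$, hence a core for $X$. They therefore span a core for $T$ when $\nu=-3/4$, and a core for $T^*$ when $\nu=1/4$. Formula (4.1) and its derivative in $a$ give

$$T(x^{-1/4}u)=-x^{-1/4}u'\ \ \text{ for }u=e^{-ax^2/2},\qquad T^*(x^{1/4}v)=x^{1/4}v'\ \ \text{ for }v=x^{1/2}e^{-ax^2/2}.$$

We cut off these functions near infinity. We also cut off $v$ on $(0,\varepsilon)$, which gives a squared error $O(\sqrt\varepsilon)$ in the pair $(x^{1/4}v,x^{1/4}v')$. Hence the graphs of $T$ and $T^*$ are contained in the closures of, respectively,

$$\mathcal G=\{(x^{-1/4}u,-x^{-1/4}u'):u\in C_c^1[0,\infty)\},\qquad\mathcal G_*=\{(x^{1/4}v,x^{1/4}v'):v\in C_c^1(0,\infty)\}.$$

*Step 2: embedding the stages.* Let $\rho(x)=1/(\pi\sqrt{x(1-x)})$ on $(0,1)$. Divide $(0,1)$ into intervals $I_1,\dots,I_s$ of $\rho$-measure $1/s$, numbered from right to left. Define the isometry $\mathcal J_s:\mathbb C^s\to L^2(0,\infty)$ by $\mathcal J_sz=\sqrt{s\rho}\,\sum_iz_i\mathbf 1_{I_i}$. By (Q2) and dominated convergence, for every $f\in C[0,1]$,

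$$s^{-1/2}\mathcal J_sf(1-c)\to\rho^{1/2}f,\qquad s^{1/2}\mathcal J_sBf(1-c)\to\rho^{-1/2}f,$$

where functions on $(0,1)$ are extended by zero.

Let $u$ and $v$ be polynomials with $u(1)=0$ and $v(0)=0$. For large $s$, Lemma 2.1 gives

$$A^{-1}u(1-c)=-u'(1-c),\qquad A^{-\top}Bv(1-c)=Bv'(1-c).$$

Set $T_s=\mathcal J_sA^{-1}\mathcal J_s^*$. Then the distance from $(\rho^{1/2}u,-\rho^{1/2}u')$ to the graph of $T_s$ tends to zero. So does the distance from $(\rho^{-1/2}v,\rho^{-1/2}v')$ to the graph of $T_s^*$. By polynomial approximation, both statements extend to $u,v\in C^1[0,1]$ with the same boundary conditions.

*Step 3: magnifying the endpoint.* Let $(\mathcal U_\Lambda f)(x)=\Lambda^{-1/2}f(x/\Lambda)$ and $T_{s,\Lambda}=\Lambda^{-1}\mathcal U_\Lambda T_s\mathcal U_\Lambda^*$. We apply Step 2 to $u(\Lambda\,\cdot)$ and $v(\Lambda\,\cdot)$, with $u$ and $v$ as in $\mathcal G$ and $\mathcal G_*$ and $\Lambda$ large. The function $\rho(x/\Lambda)$ is a constant multiple of $x^{-1/2}(1-x/\Lambda)^{-1/2}$. Therefore, for each pair $h\in\mathcal G$,

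$$\lim_{\Lambda\to\infty}\ \limsup_{s\to\infty}\ \operatorname{dist}\big(h,\operatorname{graph}T_{s,\Lambda}\big)=0,$$

and the same holds for $\mathcal G_*$ and $T_{s,\Lambda}^*$.

A diagonal argument over countable dense subsets now gives a sequence $\Lambda_s\to\infty$ with the following property. With $\widetilde T_s=T_{s,\Lambda_s}$, consider the self-adjoint operators

$$\mathbb T=\begin{bmatrix}0&T^*\\T&0\end{bmatrix},\qquad\mathbb T_s=\begin{bmatrix}0&\widetilde T_s^*\\\widetilde T_s&0\end{bmatrix}.$$

For each $f$ in the domain of $\mathbb T$, there are $f_s\to f$ with $\mathbb T_sf_s\to\mathbb Tf$.

*Step 4: convergence of the polar factors.* It follows that $(\mathbb T_s+i)^{-1}(\mathbb T+i)f\to f$, which is strong resolvent convergence. Hence $\varphi(\mathbb T_s)\to\varphi(\mathbb T)$ strongly for every bounded continuous $\varphi$ [17, Theorem VIII.20].

We apply this to $\varphi(x)=|x|/(1+|x|)$ and to $\varphi(x)\operatorname{sign}x$. Since $\mathbb T$ is injective, $\varphi(\mathbb T)$ has dense range, and so $\operatorname{sign}\mathbb T_s\to\operatorname{sign}\mathbb T$ strongly. The $(2,1)$-blocks give

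$$\mathcal K_sW_s^\top\mathcal K_s^*\to\mathcal W\quad\text{strongly},\qquad\mathcal K_s=\mathcal U_{\Lambda_s}\mathcal J_s .$$

The operators on the left are normal, and their spectra consist of $0$ and the eigenvalues of $W_s$. Applying them to approximate eigenvectors of $\mathcal W$ for $e^{i\alpha}$ proves the theorem. ∎

This description of the spectrum limits the worst-case convergence of GMRES.

**Corollary 4.2.** *Fix $k\ge1$. There is $s_0$ such that, for each Gauss, Radau IIA, or Lobatto IIIC method with $s\ge s_0$ stages, there is $z_0>0$ with the following property. If $\tau\lambda<z_0$ for some eigenvalue $\lambda$ of $M^{-1}K$, then GMRES applied to $\mathcal P_I^{-1}\widehat\Theta$ satisfies*

$$\|r_k\|>0.78^k\,\|r_0\|$$

*for some real initial residual $r_0$.*

*Proof.* Let $\mu$ be the equilibrium measure of the arc in Theorem 4.1, whose capacity is $\sin(\theta_*/2)$ [16]. Let $\chi$ be a polynomial of degree at most $k$ with $\chi(0)=1$. On the unit circle, $|\chi|$ equals the modulus of a monic polynomial of degree $k$. Jensen's inequality and Frostman's theorem give

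$$\int|\chi|^2d\mu\ge\sin^{2k}(\theta_*/2)>0.78^{2k}.$$

By Theorem 4.1, $\mu$ is the weak limit of probability measures $\mu_s$ on the spectra of $W_s^\top$ that are symmetric under conjugation. Each $\mu_s$ is the spectral measure of a real unit vector $z_s$. Take $r_0=z_s\otimes w$, where $Kw=\lambda Mw$ and $\|w\|=1$.

By (3.2), as $\tau\lambda\to0$ and then $s\to\infty$, the Gram matrix of the first $k+1$ Krylov vectors tends to the positive definite moment matrix of $\mu$. The norm $\|r_k\|$ depends continuously on this Gram matrix, and the result follows. ∎

Since $0.78^{74}>10^{-8}$, in this regime some initial residuals need at least 75 iterations to reach the tolerance $10^{-8}$. For comparison, the heat equation tests in [11], with $s\le5$, needed fewer than 25 on average.

## 5. Conclusions

We have determined, up to constant factors, the number of stages that the positivity assumption of the SVD-based preconditioner requires. For admissible methods of order $p$, it is $p^{3/2}$ with orthogonal stage transformations, and $p+p^{3/2}/\kappa$ with a weight of condition number $\kappa$. Below the barrier, the half-disk inclusion of [11] is false for small time-steps, so no sharper analysis can recover it. For the Gauss, Radau IIA, and Lobatto IIIC methods, it fails by an explicit margin once the number of stages is large.

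These results are asymptotic, and they are consistent with the good performance reported in [11] for few stages. We have not estimated the constant $\gamma$ or the threshold $s_0$. It also remains open whether the exponent $3/2$ can be attained with uniformly bounded Runge–Kutta matrices.
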